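# The exact limit of a depth separation for neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgarsky (2016) constructed ReLU networks with $\Theta(k^3)$ nodes that cannot be approximated by $k$ layers of semi-algebraic gates within a budget of $2^k$. Against ReLU gates, $\Theta(k^2)$ nodes suffice, so the cube may look like slack in the proof. It is not. *Every* ReLU network with $(1/2-o(1))k^3$ nodes, in any dimension, is computed almost everywhere by $k$ such layers within that budget, and the constant $1/2$ is optimal. The construction also determines the depth–size tradeoff of the sawtooth, separates $k$ from $k+1$ semi-algebraic layers exponentially in dimension one, and shows that the VC bound for these networks, which is quadratic in depth, is tight. The cubic exponent in the number of oscillations persists when the only nonlinear gates are ReLUs and matrix products. It drops to a square for networks of bounded width, and the separation likewise drops to a square for gates with Lipschitz constant at most $2^{2^k}$.

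## 1 Setting and main results

A network computes a real function in layers, each node applying a gate to the outputs of the preceding layer. A gate is *$(t,\alpha,\beta)$-semi-algebraic* if it tests the signs of $t$ polynomials of degree at most $\alpha$, and then evaluates a polynomial of degree at most $\beta$ chosen according to the outcomes. This class, introduced by Telgarsky (2016), contains the ReLU $\sigma(z):=\max\{0,z\}$, maxima, polynomials and decision trees.

Depth separations for these networks rest on counting oscillations. Along a line, a network with $m$ nodes in $l$ layers oscillates at most
$$(2mt\alpha)^l\,\beta^{l(l+1)/2} \tag{1.1}$$
times. The last factor allows each layer to use the full degree accumulated beneath it, and to do so separately inside every piece created so far. Composing a univariate map with itself does nothing of the kind, and gives only $(2mt\alpha\beta)^{O(l)}$ oscillations.

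The present work shows that (1.1) is nevertheless the right answer. Moreover, the pieces it counts can be placed arbitrarily, so a deep ReLU network can always be flattened to essentially the depth that oscillation counting permits.

### 1.1 Main result

Let $\mathcal C_k$ be the set of functions computed in at most $k$ layers by $m$ gates of type $(t,\alpha,\beta)$, for any positive integers with $mt\alpha\beta\le 2^k$. Let $\Lambda(z):=2z-4\sigma(z-1/2)$ be the tent map on $[0,1]$. Its $n$-fold composition $\Lambda^n$ is the *sawtooth*. Telgarsky (2016, Theorem 1.1) proved that $\Lambda^{k^3+4}$ is at constant $L^1$ distance from $\mathcal C_k$.

The targets below are ReLU networks with arbitrary skip connections and an affine output. Only their ReLU nodes are counted, so $\Lambda^n$ has $n$ nodes. Logarithms are binary.

**Theorem 1.1.** *Let integers $k\ge2$ and $n,d\ge1$ be given.*

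1. *If $n\le\binom k2(k-19\log k-3)$, then every ReLU network on $\mathbb R^d$ with $n$ nodes agrees with some $g\in\mathcal C_k$ outside finitely many hyperplanes.*
2. *If $n\ge k^3/2+k^2/2+k+2$, then*
$$\inf_{g\in\mathcal C_k}\int_{[0,1]^d}|\Lambda^n(x_1)-g(x)|\,dx\ge\frac1{16}.$$

The smallest ReLU network that $\mathcal C_k$ fails to approximate therefore has $k^3/2+O(k^2\log k)$ nodes. No choice of target, dimension or accuracy changes this. The first part is the contribution. The second is Telgarsky's argument with the count (1.1).

The proof occupies Section 3. The early layers compute high powers of the input. A polynomial of low degree in those powers can be an arbitrary polynomial of very high degree in the input, and the signs of a few such polynomials settle many ReLUs at once. Layer $i$ settles about $ik$ of them.

### 1.2 Companion results

Call $mt\alpha$ the *size* of a network and $\beta$ its *degree*. The construction matches (1.1) at every depth and degree, up to a polynomial factor in size.

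**Theorem 1.2.** *Let integers $n,l,b\ge1$ be given, and set $\beta:=2^b$ and $S^*:=2^{n/l}\beta^{-(l+1)/2}$. Consider networks of degree $\beta$ with at most $l$ layers.*

1. *Each one with $L^1$ distance less than $1/16$ from $\Lambda^n$ has size at least $S^*/8$.*
2. *Some network of size at most $(2nlb)^{O(1)}(1+S^*)$ has distance at most $1/64$ from $\Lambda^n$.*

Telgarsky asked about separating adjacent depths, and about what happens as the dimension falls to one. For semi-algebraic targets, Theorem 1.2 gives a hierarchy already on the line.

**Corollary 1.3.** *For integers $k,j,b\ge1$ and $\beta:=2^b$, there is a network $f$ on $\mathbb R$ with $k+j$ layers, degree $\beta$ and size polynomial in $k,j,b$, such that every network $g$ with at most $k$ layers, degree $\beta$ and $\int_0^1|f-g|\le1/32$ has size at least $\beta^j/8$.*

Thus $k+1$ layers are exponentially stronger than $k$ when $\beta=2^k$, and $2k$ layers are exponentially stronger than $k$ when $\beta=2$.

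Next consider networks with $p$ free parameters. Telgarsky (2016, Lemma 1.3) bounds their VC dimension by
$$O\big(pl\log(2plmt\alpha)+pl^2\log\beta\big). \tag{1.2}$$
The term quadratic in depth is necessary, and every set of points witnesses this.

**Theorem 1.4.** *Let integers $p,b\ge1$, $l\ge2$ and $a\ge0$ be given, and set $n:=la+\binom l2b$ and $N:=n+lb$. For any $pn$ distinct points of $\mathbb R^d$, there is a network with $p$ parameters, $l$ layers and at most $l(pN+1)$ gates of type $(3pN,\,2^a+N,\,2^b)$ that shatters them.*

For these networks (1.2) is $O(pl(\log p+a+lb))$. It is therefore attained up to an absolute constant whenever $\log p\le a+lb$.

The preceding constructions use the full freedom of semi-algebraic gates, whose polynomials may have very long descriptions. That freedom is not the source of the cubic oscillation count. A *matrix product gate* receives the entries of square matrices $A_1,\dots,A_r$ and outputs the sum of the first row of $A_1\cdots A_r$. It is a fixed polynomial with no parameters, and it can be evaluated with polynomially many arithmetic operations.

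**Theorem 1.5.** *For every $k\ge1$, some network on $\mathbb R$ with $O(k)$ layers and $2^{O(k)}$ edges, using only affine, ReLU and matrix product gates, alternates between the values $0$ and $1$ along an increasing sequence of $2^{k^3}$ inputs.*

The last result identifies two resources that the cube does need. Call a gate *$L$-Lipschitz* if it maps the unit cube into $[0,1]$ and is $L$-Lipschitz there in the maximum norm. For a class of functions on $\mathbb R$, let $n^*$ be the largest $n$ such that some member is within $L^1$ distance $1/32$ of $\Lambda^n$.

**Theorem 1.6.** *The following hold for all large $k$, with absolute implied constants.*

1. *For the networks in $\mathcal C_k$ with at most $w$ nodes per layer, where $1\le w\le k$, one has $n^*=\Theta(wk^2)$.*
2. *For the networks in $\mathcal C_k$ with $2^{2^r}$-Lipschitz gates, where $k\le r\le k^2$, one has $n^*=\Theta(rk)$.*

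So Telgarsky's $k^3$ improves to $k^2$ against networks of bounded width, and also against gates with Lipschitz constants up to $2^{2^k}$.

## 2 Semi-algebraic gates and oscillation counting

**Definition 2.1.** A function $\phi$ is a *gate of type $(t,\alpha,\beta)$* if there are polynomials $q_1,\dots,q_t$ of degree at most $\alpha$, and polynomials $(p_\tau)_{\tau\in\{0,1\}^t}$ of degree at most $\beta$, such that
$$\phi(v)=p_{\tau(v)}(v),\qquad \tau(v):=\big(\mathbf 1[q_i(v)\ge0]\big)_{i=1}^t.$$
The $q_i$ are its *predicates*, and $\tau(v)$ is its *truth vector*.

This is equivalent to Telgarsky's definition. Throughout, $t,\alpha,\beta\ge1$. Layer $0$ consists of the input coordinates, each later layer reads only the one before it, and the last layer has one node. Nodes that merely copy a value are counted. In Theorem 1.4 the parameters are further arguments available to the gates, and a point is labeled $1$ when the output is at least $1/2$.

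A *ReLU network with $n$ nodes* computes $v_1,\dots,v_n$ in order, where $v_i$ is the ReLU of an affine function of $(x,v_1,\dots,v_{i-1})$. It outputs an affine function of $(x,v_1,\dots,v_n)$.

A *linear decision tree* branches at each internal vertex according to whether an affine function of $x$ is nonnegative, and evaluates a polynomial at each leaf. Once the signs of the first $i-1$ ReLU arguments are fixed, the $i$th is affine in $x$. Hence a ReLU network with $n$ nodes is a linear decision tree of height $n$ with affine leaves.

A function on an interval has *at most $M$ monotone pieces* if deleting finitely many points leaves at most $M$ intervals, on each of which it is monotone. The next two lemmas are the known half of the theory. Their proofs are in Appendix A.

**Lemma 2.2.** *Along any line, a network with at most $l$ layers, size $S$ and degree $\beta$ has at most $(2S)^l\beta^{l(l+1)/2}$ monotone pieces.*

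**Lemma 2.3.** *If $g$ has at most $2^{n-2}$ monotone pieces on $[0,1]$, then $\int_0^1|\Lambda^n-g|\ge1/16$.*

Finally, for a binary string $\pi$ write
$$\chi_\pi(c):=\prod_{i:\pi_i=1}c_i\prod_{i:\pi_i=0}(1-c_i).$$
On binary vectors $c$ this is the indicator of $c=\pi$.

## 3 Flattening deep networks

The proof of Theorem 1.1 has three steps.

1. The signs of exponentially many affine functions can be read from a few polynomials.
2. These polynomials have low degree in suitable powers of the input.
3. Each layer can therefore descend many levels of a decision tree, and later layers can descend further.

### 3.1 Many tests, few predicates

**Lemma 3.1.** *Let $h_1,\dots,h_D$ be nonzero affine functions on $\mathbb R^d$, where $D<2^s$. There are $2ds$ polynomials of degree less than $2^s$ with the following property. At points where no $h_i$ vanishes, these polynomials do not vanish either, and their signs determine the signs of all the $h_i$.*

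*Proof.* An arrangement of $D$ hyperplanes has at most $\sum_{i\le d}\binom Di\le(D+1)^d\le2^{ds}$ open cells. So at most $2^{ds}$ sign vectors occur at the points in question.

Choose $I\subseteq\{1,\dots,D\}$ uniformly at random. The sign of $\prod_{i\in I}h_i$ distinguishes any two given sign vectors with probability $1/2$. With $2ds$ independent choices of $I$, the probability that some pair remains undistinguished is at most $\binom{2^{ds}}2 2^{-2ds}<1$. ∎

### 3.2 High degree in the input, low degree in the nodes

**Lemma 3.2.** *Let $\rho,a\ge0$ be integers. Every polynomial on $\mathbb R^d$ of degree less than $2^{\rho+a}$ can be written as a polynomial of degree at most $d\rho+2^a$ in the powers $x_j^{2^r}$, where $1\le j\le d$ and $0\le r\le\rho$.*

*Proof.* Consider a monomial $\prod_jx_j^{e_j}$, and write $e_j=2^\rho e_j'+e_j''$ with $0\le e_j''<2^\rho$. The binary expansion of $e_j''$ expresses $x_j^{e_j''}$ as a product of at most $\rho$ of the given powers. The remaining factor $\prod_j(x_j^{2^\rho})^{e_j'}$ uses $\sum_je_j'<2^a$ of them. ∎

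### 3.3 Tall trees, few layers

**Lemma 3.3.** *Let integers $d,l,b\ge1$ and $a\ge0$ be given, and set $n:=la+\binom l2b$ and $N:=n+lb$. Let $f$ be computed by a linear decision tree on $\mathbb R^d$ of height at most $n$ with affine leaves. Outside the hyperplanes tested by the tree, $f$ is computed by a network with $l$ layers, at most $dN$ nodes per layer, and gates of type*
$$(2dN,\ 2^a+dN,\ 2^b).$$
*The truth vector of the last gate determines the leaf reached. If $2^b\ge2dN$, the leaves may be arbitrary polynomials of degree less than $2^{lb-1}$.*

*Proof.* Replace any identically zero test by the constant $1$. Pad the tree with constant tests until it is complete of height $n$, and identify its vertices with binary strings. From now on, consider only inputs at which no test vanishes.

Set $s_i:=a+(i-1)b$ and $n_i:=s_1+\dots+s_i$, so that $n_0=0$ and $n_l=n$. For $0\le i<l$, layer $i$ will contain

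* the first $n_i$ bits of the path that $x$ follows in the tree, and
* the powers $x_j^{2^r}$ for $1\le j\le d$ and $0\le r\le ib$.

This is at most $n+dlb\le dN$ nodes, and layer $0$ has the required form.

Suppose layer $i-1$ has been built, where $1\le i\le l$. Write $c$ for its bits and $z$ for its powers. Each power needed in layer $i$ is a coordinate of $z$ raised to an exponent at most $2^b$, so it takes one gate.

To obtain the bits, consider a vertex $\pi\in\{0,1\}^{n_{i-1}}$. The first $s_i$ levels of its subtree contain $2^{s_i}-1$ tests. Lemma 3.1 gives polynomials $P_{\pi,1},\dots,P_{\pi,2ds_i}$, of degree less than $2^{s_i}$, whose signs determine the outcomes of all these tests. By Lemma 3.2 with $\rho=(i-1)b$, each $P_{\pi,j}(x)$ equals a polynomial $\widehat P_{\pi,j}(z)$ of degree at most $d(i-1)b+2^a$. Define
$$Q_j(c,z):=\sum_{\pi}\chi_\pi(c)\,\widehat P_{\pi,j}(z),\qquad 1\le j\le2ds_i .$$
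The degree of $Q_j$ is at most $n_{i-1}+d(i-1)b+2^a\le dN+2^a$. At the values held in layer $i-1$, only the term $\pi=c$ survives, so $Q_j(c,z)=P_{c,j}(x)$.

Take as predicates all the $Q_j$ and all the $c_r-1/2$. There are $2ds_i+n_{i-1}\le2dN$ of them. Their truth vector determines $c$, then the outcomes of all tests in the next $s_i$ levels below $c$, and hence the first $n_i$ bits of the path. Each of these bits is therefore computed by a gate with these predicates and constant outputs. This completes layer $i$ when $i<l$.

When $i=l$, the truth vector determines the leaf, and a single gate outputs the polynomial at that leaf. An affine leaf has degree one in $z$. By Lemma 3.2, a leaf of degree less than $2^{(l-1)b+(b-1)}$ has degree at most $d(l-1)b+2^{b-1}$ in $z$. This is at most $2^b$ when $2^b\ge2dN$. ∎

### 3.4 Proof of Theorem 1.1

*Proof of Theorem 1.1.* For the first part, let $f$ be a ReLU network with $n$ nodes, and assume it is not constant. It reads $x$ only through $n+1$ linear forms. Hence $f(x)=f'(Ax)$, where $A:\mathbb R^d\to\mathbb R^{d'}$ is linear and surjective, $1\le d'\le n+1$, and $f'$ is a ReLU network with $n$ nodes.

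Set $b:=k-\lceil19\log k\rceil-2$. The hypothesis gives $b\ge1$ and $n\le\binom k2b$. Apply Lemma 3.3 to the decision tree of $f'$, with $l=k$ and $a=0$. Here $d'\le k^3$ and $N=\binom{k+1}2b\le k^3$, so the resulting network satisfies
$$mt\alpha\beta\le k^7\cdot2k^6\cdot2k^6\cdot2^b\le2^k .$$
Substituting $Ax$ into the gates of the first layer does not change their type. Since $A$ is surjective, the exceptional hyperplanes pull back to hyperplanes.

For the second part, let $g\in\mathcal C_k$ have size $S$ and degree $\beta$. By Lemma 2.2, on each line parallel to the first axis its number of monotone pieces is at most
$$(2S\beta)^k\beta^{k(k-1)/2}\le2^{k(k+1)+k^2(k-1)/2}\le2^{n-2}.$$
Apply Lemma 2.3 on each such line and integrate over the other coordinates. ∎

The same reduction with $b=1$ flattens any ReLU network with $n$ nodes into $\lceil\sqrt{2n}\rceil+1$ layers of degree two and size polynomial in $n$. Theorem 1.2 and Corollary 1.3 use the polynomial leaves of Lemma 3.3, and are proved in Appendix A. Theorem 1.4 follows by applying the lemma to the parameters.

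*Proof of Theorem 1.4.* Index the points by pairs $(j,i)$ with $j\le p$ and $i\le n$. Choose $v\in\mathbb R^d$ so that $\langle v,x\rangle$ takes distinct values on them.

Apply Lemma 3.3 to the tree on $\mathbb R$ that finds the first $n$ binary digits of a number in $[0,1]$. Run the first $l-1$ layers of the resulting network on each parameter $w_j$ in parallel, and carry $\langle v,x\rangle$ in one further node per layer.

Give the output gate the predicates of the last gates of all $p$ copies, together with $pn-1$ thresholds separating the values of $\langle v,x\rangle$. This is at most $3pN$ predicates. Their truth vector determines the index $(j,i)$ of the input and the first $n$ digits of every parameter. The gate outputs digit $i$ of $w_j$.

To realize a labeling, take each $w_j$ to be the midpoint of the dyadic interval of length $2^{-n}$ with the required digits. Such midpoints avoid all the tests. ∎

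## 4 What the cube requires

This section proves Theorems 1.5 and 1.6, apart from two computations deferred to Appendix A.

### 4.1 Explicit gates

Lemma 3.3 stores a separate polynomial for every vertex of a tree. To avoid this, the digits can be placed in the exponent of the input, $x=2^y$. A matrix product in powers of $x$ is a sum over paths in a graph, and it is dominated by the heaviest path. What is needed is a graph of size $2^{O(k)}$ whose heaviest path spells out $k^2$ bits of $y$. The graph below is a variant of the parametric shortest path constructions of Carstensen (1983) and Mulmuley and Shah (2001). The coefficients of $y$ in it have only $O(k^2)$ bits, which is what lets $O(k)$ layers compute the corresponding powers of $x$.

Set $B:=2^k$, $W:=B^2$ and $M:=32BW$. Given a scale $\delta>0$, put
$$\delta_h:=\delta(4B)^{-h},\qquad \nu_h:=M^{k-h+1},\qquad \Gamma_h:=\nu_h\delta_h/8 .$$
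Let $y=\sum_{h\ge1}y_h\delta_h$ be a finite sum with digits $y_h\in\{0,\dots,B-1\}$. Its tails $u_h:=\sum_{i>h}y_i\delta_i$ satisfy $0\le u_h\le\delta_h/4$.

Define weighted layered graphs $G_h(\mu)$, whose vertices in each layer are nonnegative integers called *states*. The graph $G_0(\mu)$ is a single layer of edges $c\to c$ of weight $\mu cy$. For $h\ge1$, the graph $G_h(\mu)$ is the concatenation of three parts:

1. a copy of $G_{h-1}(\mu-\nu_h)$;
2. a *link of level $h$*, with an edge $c\to c+j$ of weight $-\delta_h(\nu_hj^2/2+\mu cj)$ for each *step* $0\le j<B$;
3. a copy of $G_{h-1}(\nu_h)$.

A path is *canonical* if it takes step $y_i$ at every link of level $i$, for all $i$.

**Lemma 4.1.** *Let $0\le h\le k$, $|\mu|\le2M^{k-h}$ and $0\le c\le W-2^hB$. The canonical path through $G_h(\mu)$ from state $c$ has weight $\mu cu_h+\kappa$, where $\kappa$ does not depend on $c$. Every other path from $c$ is lighter by at least $\Gamma_h$.*

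*Proof of Theorem 1.5.* Take $\delta=(4B)^{k^2}$, and consider the inputs $x=2^y$ where $y$ has $k^2$ digits. There are $B^{k^2}=2^{k^3}$ of them. The network works in $k$ rounds. Each round finds the leading $k$ digits of $y$, replaces $y$ by $u_k$, and replaces $\delta$ by $\delta_k$. In every round $\delta_k\ge1$, so $\Gamma_k\ge M/8=4B^3$.

Consider the paths through $G_k(0)$ from state $0$. This graph has $B-1$ links and $B$ layers of the form $G_0(\mu)$, and the paths stay within the states $0,\dots,W$. In each layer $G_0(\mu)$, add $|\mu|Wy$ to every edge weight. This changes all path weights equally.

Now label each edge by $2^{\text{weight}}$. The labels on links are constants. The other labels have the form $X_e:=2^{ey}$, where $e=\mu c+|\mu|W$. These exponents form a set $\mathcal E$ of $2^{O(k)}$ nonnegative integers, each at most $4M^kW=2^{O(k^2)}$. The set $\mathcal E$ is the same in every round.

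The network maintains $X_e$ for all $e\in\mathcal E$. Initially $X_e=x^e$. Ordinary products are matrix products of order one, so $O(k)$ layers compute $x,x^B,x^{B^2},\dots$ as far as needed. Each $x^e$ is then a product of $O(kB)$ of these, with repetition.

In a round, one matrix product gate computes the sum $Z$, over all paths, of the product of the labels. For each $h\le k$ and $j<B$, another computes the sum $Z_{h,j}$ over the paths taking step $j$ at the first link of level $h$. There are at most $B^B=2^{kB}$ paths. By Lemma 4.1, the noncanonical ones together contribute at most $2^{kB-4B^3}<1$ times as much as the canonical one. Therefore
$$\Delta_{h,j}:=Z_{h,j}-Z/2$$
is positive when $j=y_h$ and negative otherwise. Only finitely many inputs are under consideration, so for a large enough constant $\lambda$,
$$I_{h,j}:=\sigma(\lambda\Delta_{h,j})-\sigma(\lambda\Delta_{h,j}-1)=\mathbf 1[y_h=j].$$
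The round ends with the update
$$X_e\ \leftarrow\ X_e\prod_{h=1}^k\Big(\sum_{j<B}2^{-ej\delta_h}I_{h,j}\Big)=2^{eu_k}.$$
A round uses $O(1)$ layers and $2^{O(k)}$ edges.

After the last round, output $\sum_{j\text{ odd}}I_{k,j}$, the parity of the last digit. The increasing order of the inputs is the lexicographic order of their digits. Since $B$ is even, the output alternates. ∎

### 4.2 Narrow networks

For the sawtooth, flattening needs no memory of the path, and one layer can be repeated. Define
$$R_i(u):=\prod_{j\text{ odd},\ 0<j<2^i}(u-j2^{-i}),$$
a polynomial of degree $2^{i-1}$. It changes sign exactly at the midpoints of the dyadic intervals of length $2^{1-i}$. Hence, for $u\in[0,1]$ not a multiple of $2^{-s}$, the signs of $R_1(u),\dots,R_s(u)$ determine the dyadic interval of length $2^{-s}$ containing $u$. On that interval $\Lambda^s$ is affine.

*Proof of Theorem 1.6, part 1.* For the lower bound on $n^*$, set $w':=\lceil w/2\rceil$, $B:=2^{\lfloor k/3\rfloor}$ and $s:=w'\log B$. The vector
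$$\gamma(u):=\big(u,u^B,\dots,u^{B^{w'-1}}\big)$$
is computed in $w'-1$ layers of width at most $w'$ and degree $B$.

Expanding exponents in base $B$ shows that any polynomial in $u$ of degree less than $2^s$ is a polynomial of degree at most $w'B$ in $\gamma(u)$. This applies to $R_1,\dots,R_s$. On each dyadic interval of length $2^{-s}$, it also applies to every coordinate of $\gamma(\Lambda^s(u))$. So one layer of $w'$ gates of type $(s,w'B,w'B)$ maps $\gamma(u)$ to $\gamma(\Lambda^s(u))$ for all but finitely many $u$.

Repeat this layer $k-w'+1\ge k/2$ times, keeping only the first coordinate at the end. The result is $\Lambda^n$ almost everywhere, with $n\ge ks/2=\Omega(wk^2)$. Moreover $mt\alpha\beta\le k^{O(1)}2^{2k/3}\le2^k$ for large $k$.

For the upper bound, use Warren's bound in the form given by Anthony and Bartlett (1999, Theorem 8.3): $q\ge w$ polynomials of degree at most $\alpha$ in $w$ variables have at most $2(2eq\alpha/w)^w$ truth vectors. A layer has at most $wt$ predicates in at most $w$ variables, and thus at most $T:=2(2et\alpha)^w$ truth vectors.

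Fix a truth vector for every layer, in one of at most $T^k$ ways. Each predicate then becomes a polynomial in the input, of degree at most $\alpha\beta^{k-1}$. Delete the roots of all the nonzero polynomials that arise in this way, at most $T^kmt\alpha\beta^{k-1}$ points. On each remaining interval, induction over the layers shows that all truth vectors are constant, so the output is a polynomial of degree at most $\beta^k$. The network thus has $2^{O(wk^2)}$ monotone pieces, and Lemma 2.3 applies. ∎

### 4.3 Lipschitz gates

With Lipschitz gates, small errors stay manageable. The accumulated degree can then be discarded after every layer.

**Lemma 4.2.** *Let $g$ be a network on $[0,1]$ with $l$ layers, size $S$, degree $\beta$ and $2^R$-Lipschitz gates, where $R\ge1$ is an integer. Set $K:=(R+1)l+7$. Outside finitely many points, $g$ is within $1/128$ of a piecewise polynomial of degree at most $K$ with at most $(8S\beta^2K^3)^l$ pieces.*

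*Proof.* Put $\eta:=2^{-K}$, $\epsilon_0:=0$ and $\epsilon_i:=2^R\epsilon_{i-1}+2\eta$. The claim for layer $i$ is that at most $(8S\beta^2K^3)^i$ intervals cover all but finitely many points, and that on each of them every node of layer $i$ is within $\epsilon_i$ of a $[0,1]$-valued polynomial of degree at most $K$. This holds for $i=0$.

Fix an interval for layer $i-1$, and feed its approximating polynomials into the gates of layer $i$. The results lie in $[0,1]$ and are within $2^R\epsilon_{i-1}$ of the true values. The predicates become polynomials of degree at most $\alpha K$. Cutting at their roots gives at most $2SK$ subintervals, on each of which the results are polynomials of degree at most $E:=\beta K$.

Let $P$ be one such polynomial, on a subinterval of length $\ell$. Markov's inequality for polynomials states that $\|P'\|_\infty\le(2E^2/\ell)\|P\|_\infty$ there. Iterating it gives $\|P^{(K+1)}\|_\infty\le(2E^2/\ell)^{K+1}$. Cut the subinterval into $4E^2$ equal parts. On each part, a Taylor polynomial $T$ of degree $K$ is within $\eta$ of $P$. Then $(T+\eta)/(1+2\eta)$ takes values in $[0,1]$ and is within $2\eta$ of $P$. The same cuts serve all nodes of the layer, which proves the claim.

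Finally, $\epsilon_l\le2\eta\, l\,2^{Rl}=l\,2^{-l-6}\le1/128$. ∎

Take $R=\lceil2^r\rceil$ with $r\ge k$. For a network in $\mathcal C_k$, the approximant has $2^{O(rk)}$ monotone pieces. By Lemma 2.3, the network is at distance at least $1/16-1/128>1/32$ from $\Lambda^n$ once $n$ exceeds a constant multiple of $rk$. This is the upper bound in part 2 of Theorem 1.6. The matching construction is a continuous version of the one in Section 4.2, and appears in Appendix A.

## 5 Bibliographic notes and open problems

The gate model, the sawtooth target and the method of Lemmas 2.2 and 2.3 come from Telgarsky (2016). The exponent $l(l+1)/2$ is explicit, for piecewise polynomial activations, in Bartlett, Harvey, Liaw and Mehrabian (2019, Section 3). The same accumulation of degree causes the square root in depth lower bounds for arithmetic networks (Montaña and Pardo, 1993; Gabrielov and Vorobjov, 2015).

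Sharper separations are known when the shallow network uses ReLU gates. Arora, Basu, Mianjy and Mukherjee (2018) refined the tradeoff in dimension one, and Safran (2026) proved an exponential depth hierarchy in growing dimension. Theorem 1.1 shows that no ReLU target with $o(k^3)$ nodes can be hard for all of $\mathcal C_k$. In contrast to those works, Corollary 1.3 uses a semi-algebraic target whose gates grow with $k$.

Storing labels in the digits of parameters is the technique of Bartlett, Maiorov and Meir (1998). Bartlett et al. (2019) refined it to obtain VC dimension $\Omega(pl\log(p/l))$ with ReLU gates, which is linear in depth up to the logarithm. Theorem 1.4 reaches the quadratic upper bound for semi-algebraic gates. It does not close the corresponding gap for a fixed piecewise polynomial activation applied to affine forms, because its predicates have growing degree.

Several ingredients are borrowed. Determining many signs from products of subsets, as in Lemma 3.1, is an idea of Grigoriev (2000). The substitution in Lemma 3.2 is standard in algebraic complexity; see for instance Koiran (2011). The repeated subdivision in Lemma 4.2 resembles the argument of Yomdin (1987) for smooth maps. Gajjar and Radhakrishnan (2019) give a detailed account of the parametric path constructions behind Lemma 4.1, and Hrubeš and Yehudayoff (2021) relate such constructions to arithmetic circuits. The step added here is to reuse one stock of high powers at every layer, inside every piece, so that the gains of successive layers multiply.

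Two questions remain. First, the oscillations in Theorem 1.5 are very unevenly spaced. Can $O(k)$ layers of efficiently computable gates, with total size and degree $2^{O(k)}$, approximate $\Lambda^{k^3}$ itself? Second, can the matrix products be replaced by ordinary products? Frijio (2026) showed that sums of products of sparse polynomials can have superpolynomially many real roots. That construction gives far fewer than the $2^{\Omega(k^2)}$ roots at size $2^{O(k)}$ which one round of Section 4.1 would call for.

## Appendix A Deferred proofs

### A.1 Deferred proofs from Section 2

*Proof of Lemma 2.2.* Suppose that on some interval of the line, all nodes of layer $i-1$ are polynomials of degree at most $\beta^{i-1}$. The at most $mt$ predicates of layer $i$ are then polynomials of degree at most $\alpha\beta^{i-1}$. Delete the roots of those that are not identically zero. This leaves at most $1+S\beta^{i-1}\le2S\beta^{i-1}$ subintervals. On each of them the truth vectors are constant, so the nodes of layer $i$ are polynomials of degree at most $\beta^i$.

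Starting from layer $0$, this yields at most $(2S)^l\beta^{l(l-1)/2}$ intervals. On each, the output is a polynomial with at most $\beta^l$ monotone pieces. ∎

*Proof of Lemma 2.3.* The sawtooth has $2^{n-1}$ teeth, and $g$ is monotone on the interior of at least $2^{n-2}$ of them. On one half of each such tooth, an interval of length $2^{-n}$, the functions $g$ and $\Lambda^n$ are monotone in opposite directions. There the values of $\Lambda^n-g$ at two points a distance $2^{-n-1}$ apart differ by at least $1/2$. So $|\Lambda^n-g|$ has average at least $1/4$ on that half. The integral is at least $2^{n-2}\cdot2^{-n}/4=1/16$. ∎

### A.2 Deferred proofs from Section 3

*Proof of Theorem 1.2.* If a network of size $S$ has distance less than $1/16$, then Lemmas 2.2 and 2.3 give $(2S)^l\beta^{l(l+1)/2}>2^{n-2}$. Hence $S\ge S^*/8$.

For the construction, use Jackson's theorem. It provides an absolute constant $C$ such that, for each integer $E\ge1$, an $L$-Lipschitz function on an interval of length $\ell$ is uniformly within $CL\ell/E$ of a polynomial of degree less than $E$. Fix an integer $c\ge1$ with $C2^{1-c}\le1/64$, and let $a\ge0$ be the least integer such that
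$$N:=la+\tbinom{l+1}2b\ \ge\ n+c .$$
Then $2^a\le2^{c+1}(1+S^*)$ and $N\le n+c+l+\binom{l+1}2b$.

Suppose $\beta\ge2N$. Divide $[0,1]$ into $2^{N-lb}$ equal intervals. The sawtooth is $2^n$-Lipschitz, so on each interval it is within $C2^{n+1-N}\le1/64$ of a polynomial of degree less than $2^{lb-1}$. Binary search among the intervals is a tree of height $N-lb=la+\binom l2b$. Lemma 3.3 computes it almost everywhere with size at most $2lN^2(2^a+N)$.

Suppose instead $\beta<2N$. Apply Lemma 3.3 with $a+b$ in place of $a$. It then handles trees of height $N\ge n$, so it computes $\Lambda^n$ almost everywhere. The size is at most $2l(2N)^2(2^a\beta+2N)\le16lN^3(2^a+1)$.

In both cases the size is at most $(2nlb)^{O(1)}(1+S^*)$. ∎

*Proof of Corollary 1.3.* Set $n:=\binom{k+j+1}2b$. At depth $k+j$ one has $S^*=1$, so Theorem 1.2 provides a network $f$ of polynomial size within $1/64$ of $\Lambda^n$. Any $g$ within $1/32$ of $f$ is within $3/64<1/16$ of $\Lambda^n$. At depth $k$,
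$$S^*=2^{n/k}\beta^{-(k+1)/2}=\beta^{\,j+j(j+1)/(2k)}\ge\beta^j ,$$
and the first part of Theorem 1.2 applies. ∎

### A.3 Deferred proofs from Section 4

*Proof of Lemma 4.1.* Use induction on $h$. For $h=0$ there is one path, of weight $\mu cy=\mu cu_0$.

Let $h\ge1$. Both $|\mu-\nu_h|$ and $\nu_h$ are at most $2M^{k-h+1}$. The first part and the middle link together contain $2^{h-1}$ links, so every path enters the third part at a state at most $W-2^{h-1}B$. The inductive hypothesis thus applies to the first and third parts.

Suppose a path leaves the first part at state $c'$, takes step $j$, and then continues canonically. Its weight after the first part is
$$F(c',j)=\kappa'+\nu_h(c'+j)u_{h-1}-\delta_h(\nu_hj^2/2+\mu c'j),$$
where $\kappa'$ depends on neither $c'$ nor $j$. Write $u_{h-1}=(y_h+\theta)\delta_h$ with $0\le\theta\le1/4$. For a step $j=y_h+e$ with $e\ne0$, the bound $|\mu|\le2\nu_h/M$ gives
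$$F(c',y_h)-F(c',j)=\nu_h\delta_h\Big(\frac{e^2}2-e\theta\Big)+\delta_h\mu c'e\ \ge\ \nu_h\delta_h\Big(\frac14-\frac{2WB}M\Big)\ \ge\ \Gamma_h .$$
So from any $c'$ the canonical continuation is heaviest. Every other continuation loses at least $\min\{\Gamma_h,\Gamma_{h-1}\}=\Gamma_h$.

The function $F(c',y_h)$ is affine in $c'$, with slope $\nu_hu_{h-1}-\mu y_h\delta_h$. This slope is at most $2B\nu_h\delta_h$ in absolute value. Over $0\le c'\le W$, the function therefore varies by at most
$$2WB\nu_h\delta_h=M\nu_h\delta_h/16\le\Gamma_{h-1}/2 .$$
A path that is not canonical in the first part loses at least $\Gamma_{h-1}$ there, and regains at most $\Gamma_{h-1}/2$ afterwards. Its net loss is at least $\Gamma_{h-1}/2\ge\Gamma_h$.

Finally, on the canonical path $c'-c$ does not depend on $c$. The coefficient of $c$ in its weight is thus
$$(\mu-\nu_h)u_{h-1}+\nu_hu_{h-1}-\mu y_h\delta_h=\mu u_h .\qquad∎$$

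*Proof of the lower bound in Theorem 1.6, part 2.* Set $s:=\lfloor r/4\rfloor$ and $\gamma(u):=(u^{2^j})_{0\le j<s}$. Every polynomial in $u$ of degree less than $2^s$ is a multilinear polynomial in $\gamma(u)$ with the same coefficients.

Since $s\le k^2/4$, for large $k$ the vector $\gamma(u)$ is computed in at most $3k/5$ layers by gates $z\mapsto z^e$ with $e\le2^{\lfloor k/2\rfloor}$. These gates are $2^k$-Lipschitz.

Put $\xi:=2^{-2s}$ and $\operatorname{clip}(z):=\min\{1,\max\{0,z\}\}$. Call $u\in[0,1]$ *good* if it is at distance at least $\xi$ from every multiple of $2^{-s}$. The following two layers map $\gamma(u)$ to $\gamma(\Lambda^s(u))$ for every good $u$.

The first layer copies $\gamma$ and computes $c_i:=\operatorname{clip}(\xi^{-2^s}R_i)$ for $i\le s$, with $R_i$ written in terms of $\gamma$. A good $u$ has $|R_i(u)|\ge\xi^{2^s}$, so $c_i=\mathbf 1[R_i(u)\ge0]$.

The second layer computes, for each $j<s$,
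$$\operatorname{clip}\Big(\sum_J\chi_{\pi(J)}(c)\,P_{J,j}(\gamma)\Big).$$
Here $J$ ranges over the dyadic intervals of length $2^{-s}$, the string $\pi(J)$ is the truth vector of $R_1,\dots,R_s$ inside $J$, and $P_{J,j}$ is the multilinear form of the polynomial $(\Lambda^s|_J)^{2^j}$.

All these gates have type $(2,2s,2s)$. The absolute values of the coefficients of $R_i$ sum to at most $2^{2^s}$, and those of $P_{J,j}$ to at most $2^{(s+1)2^s}$. The gates are therefore $2^{O(s2^s)}$-Lipschitz, which is at most $2^{2^r}$ for large $k$.

Repeat the two layers $\lfloor k/5\rfloor$ times and output the first coordinate. The network has at most $k$ layers and satisfies $mt\alpha\beta\le k^{O(1)}2^{k/2}\le2^k$. With $n:=s\lfloor k/5\rfloor=\Omega(rk)$, it computes $\Lambda^n(u)$ whenever all the intermediate iterates are good.

Since $\Lambda$ preserves Lebesgue measure, the remaining inputs have measure at most $k\cdot2^{s+1}\xi=k2^{1-s}$, which is at most $1/32$ for large $k$. The error on them is at most $1$. Hence $n^*\ge n$. ∎
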